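# A Short Proof of Asymptotic Optimality for Dual-Price Allocation Policies Learned from Data Collected in Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of several scarce resources to individuals who arrive over time, when treatment outcomes must be estimated from historical data. Tang, Koçyiğit, Rice, and Vayanos (2023) price the resources by solving a sample dual problem and waitlist each individual for the treatment with the best estimated outcome net of its price. Their main theorem states that this policy is almost surely asymptotically optimal. We give a short proof that uses only weak duality, the strong law of large numbers, and the uniform continuity of a continuous distribution function. We move the learned prices slightly toward a penalty on the overloaded resources. The best response to the new prices has nearly optimal penalized value, and it rarely disagrees with the learned policy. The argument requires no optimality conditions and no bound on, or convergence of, the prices. It also accounts for individuals who are waitlisted but never served.

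## 1. Introduction

We consider a planner who distributes scarce resources, such as housing for people experiencing homelessness, according to the observed covariates of arriving individuals. The planner wants to maximize the average outcome subject to long-run capacities, but knows the population and the effects of the resources only through past records.

Tang et al. (2023) propose the *sample-based dual-price queuing policy* for this problem. Their Theorem 1 states that, as the data grow, the policy almost surely does as well as the best policy designed with knowledge of the true distribution.

Their proof compares the learned policy with an optimal one. It differentiates the population dual function and constructs an optimal policy from the Karush–Kuhn–Tucker (KKT) conditions. It then confines the sample and population prices to compact sets, shows that the former approach the latter, and deduces that the assignments eventually agree. This takes seven lemmas, an auxiliary theorem, and two results on sample average approximation from Shapiro et al. (2014).

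We compare the learned policy instead with the best response to a small perturbation of *its own* prices. No optimal policy or optimal population price appears, so we need neither construct one nor approximate one.

### 1.1. Contributions of the Paper

- We prove Theorem 1 of Tang et al. (2023) in full. Apart from a rounding argument for the sample dual objective, the proof consists of one affine identity and one union bound.
- The proof uses fewer hypotheses. Only the differences between mean outcomes need continuous distributions, and no bound on the estimators is assumed. Zero capacities, for which the set of optimal prices is unbounded, need no separate treatment.
- The same inequality controls outcomes and excess demand together. The theorem therefore holds whether individuals are credited with the treatment they are waitlisted for or the treatment they receive, and the excess demand vanishes almost surely.

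### 1.2. Related Works

We know of no proof of the theorem as stated other than the original one. Related arguments appear in three areas.

**Policy Learning under Capacity Constraints.** The model, the policy, and the theorem are due to Tang et al. (2023). Like them, we use uniform convergence of the sample dual objective and the rarity of ties. Haghi et al. (2026) train outcome models through a smoothed version of the same dual problem and derive feasibility of the smoothed policy from KKT conditions. Bhattacharya and Dupas (2012) and Luedtke and van der Laan (2016) treat a single scarce treatment. In constrained classification, Denis et al. (2021) and Chzhen et al. (2025) analyze similar plug-in rules with randomly perturbed scores or randomized decisions. Here the deployed rule is deterministic, and our perturbation occurs only in the proof.

**Network Revenue Management and Online Matching.** The analysis of bid prices goes back to Talluri and van Ryzin (1998). Devanur and Hayes (2009), Feldman et al. (2010), and Agrawal et al. (2014) learn prices from a sample of observed rewards. The usual argument combines complementary slackness in the sample problem with a general position condition that limits ties. That condition can fail for estimated rewards, which may be piecewise constant. Li and Ye (2022) prove convergence of learned prices under nondegeneracy assumptions, which we do not make.

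**Minimax Theory and Primal Recovery.** Our main device comes from a classical proof of the existence of saddle points (Ekeland and Temam 1976, Chapter VI). There one moves a dual optimizer toward an arbitrary dual point and examines the best response. We apply this device to an approximate optimizer and choose the target point to represent the standard exact penalty for constraint violation. Lu and Johansson (2015) also bound primal errors by dual suboptimality, for strongly convex objectives.

Our other two tools are standard as well. Lemma EC.1 is the finite-partition proof of a uniform law of large numbers (cf. Ranga Rao 1962). The observation that nearby scores produce different decisions only near ties is familiar from plug-in classification (Audibert and Tsybakov 2007). What we add is the proof that results from combining them.

### 1.3. Organization and Notation

Section 2 gives the model and the assumptions. Section 3 defines the policy, states the theorem, and outlines the argument. The appendix contains the complete proofs.

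*Notation.* Superscripts index treatments, $a^+=\max(a,0)$, and $\mathbb 1[\cdot]$ is the indicator function. Expectations and probabilities concerning newly arriving individuals are taken with the historical data held fixed.

## 2. Problem Formulation and Assumptions

### 2.1. Problem Formulation

Individuals are i.i.d., with covariates $X$ in a Borel set $\mathcal X\subseteq\mathbb R^d$ and potential outcomes $Y^t$, $t\in\mathcal T$. The finite set $\mathcal T\subset\{0,1,2,\dots\}$ contains the no-treatment option $0$. Let $m^t(x)=\mathbb E[Y^t\mid X=x]$. Treatment $t$ has long-run capacity $b^t\in[0,1]$ per individual, and $b^0=1$.

A policy is a Borel map $\pi$ from $\mathcal X$ to the probability vectors on $\mathcal T$. Its value, demands, and excess demand are
$$
V(\pi)=\mathbb E\Big[\sum_t\pi^t(X)m^t(X)\Big],\qquad q^t(\pi)=\mathbb E[\pi^t(X)],\qquad e(\pi)=\sum_t\big(q^t(\pi)-b^t\big)^+ .
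$$
The benchmark is
$$
z^\star=\sup\big\{V(\pi):\ q^t(\pi)\le b^t\ \text{ for all } t\in\mathcal T\big\}. \tag{$\mathcal P$}
$$

The planner has $n$ i.i.d. historical records, whose covariates $X_1,\dots,X_n$ are distributed as $X$. From these records the planner builds Borel estimates $\hat m_n^t:\mathcal X\to\mathbb R$ of the functions $m^t$.

### 2.2. Assumptions

**Assumption 1.** *The functions $m^t$ are bounded. For all $s\ne t$, the random variable $m^s(X)-m^t(X)$ has a continuous distribution function.*

**Assumption 2.** *Almost surely, $\epsilon_n:=\max_t\sup_x|\hat m_n^t(x)-m^t(x)|\to0$.*

These follow from Assumptions 2 and 3 of Tang et al. (2023), which are the hypotheses of their theorem. The estimates may depend on $X_1,\dots,X_n$ in any way.

Adding a common constant to all outcomes and estimates shifts all values equally and changes none of the prices or assignments below. We therefore fix $C>0$ and assume $0\le m^t\le C$ for all $t$.

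## 3. Dual-Price Queuing Policy: Online Implementation and Asymptotic Optimality

For prices $\mu\in\mathbb R_+^{\mathcal T}$, the Lagrangian of $(\mathcal P)$ is
$$
L(\pi,\mu)=V(\pi)+\sum_t\mu^t\big(b^t-q^t(\pi)\big)=\mathbb E\Big[\sum_t\pi^t(X)\big(m^t(X)-\mu^t\big)\Big]+\sum_t\mu^tb^t. \tag{1}
$$
It is affine in $\mu$. It is maximized over $\pi$ by the *best response* to $\mu$, which assigns to $x$ the smallest $t$ maximizing $m^t(x)-\mu^t$. Every feasible policy satisfies $L(\pi,\mu)\ge V(\pi)$, so we have weak duality:
$$
\nu(\mu):=\max_\pi L(\pi,\mu)=\mathbb E\Big[\max_t\big(m^t(X)-\mu^t\big)\Big]+\sum_t\mu^tb^t\ \ge\ z^\star. \tag{2}
$$

Let $\hat\mu_n$ be any minimizer over $\mathbb R_+^{\mathcal T}$ of the sample dual objective
$$
\hat\nu_n(\mu)=\frac1n\sum_{i=1}^n\max_t\big(\hat m_n^t(X_i)-\mu^t\big)+\sum_t\mu^tb^t. \tag{$\hat{\mathcal D}$}
$$
A minimizer exists because this problem can be written as a feasible linear program, and $b^0=1$ gives the lower bound $\frac1n\sum_i\hat m^0_n(X_i)$. Let $\hat\pi_n$ assign to $x$ the smallest $t$ maximizing $\hat m_n^t(x)-\hat\mu_n^t$.

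**Definition 1 (Sample-based dual-price queuing policy; Tang et al. 2023).** Each arriving individual is assigned the treatment selected by $\hat\pi_n$. Treatment $0$ is given immediately. Every other treatment has its own first-come first-served queue, and unused resources are stored until needed. Anyone still waiting at the end of a finite horizon receives treatment $0$.

Let $\hat z_n^{\rm D}$ be the long-run expected average outcome of this policy, given the historical data. There are two ways to count it, and we cover both.

- *Assigned treatments.* Each individual is credited with the treatment selected by $\hat\pi_n$, as in the proofs of Tang et al. (2023). Then $\hat z_n^{\rm D}=V(\hat\pi_n)$.
- *Delivered treatments.* Each individual is credited with the treatment actually received. Here $R_K^t$ units of treatment $t\neq0$ arrive during a horizon containing $K$ individuals, independently of all covariates, outcomes, and historical data, and $R_K^t/K\to b^t$ almost surely. Then $\hat z_n^{\rm D}$ denotes any limit point of the expected average outcome as $K\to\infty$.

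**Theorem 1** (Tang et al. 2023, Theorem 1). *Suppose that Assumptions 1 and 2 hold. Almost surely, for every choice of the minimizers $\hat\mu_n$,*
$$
\limsup_{n\to\infty}\ \big(z^\star-\hat z_n^{\rm D}\big)\le0 .
$$

To outline the proof, let $\lambda$ charge $C$ for each treatment that $\hat\pi_n$ overloads and nothing for the others. Then $L(\hat\pi_n,\lambda)$ is a lower bound on $\hat z^{\rm D}_n$. Move $\hat\mu_n$ slightly toward $\lambda$, and let $\sigma$ be the best response to the resulting prices. Since $\hat\mu_n$ nearly minimizes $\nu$, this move cannot decrease $\nu$ by much, which forces $L(\sigma,\lambda)$ to be nearly $z^\star$ or more. Finally, $\sigma$ and $\hat\pi_n$ maximize almost the same scores, so they rarely disagree.

The proof also gives convergence and asymptotic feasibility.

**Corollary 1.** *Under Assumptions 1 and 2, almost surely $e(\hat\pi_n)\to0$ and $\hat z_n^{\rm D}\to z^\star$.*

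---

# Appendix

## EC.1. Proofs for Section 3

We begin with two elementary lemmas. The first compares the sample and population dual objectives at all prices at once.

**Lemma EC.1.** *Under Assumptions 1 and 2, almost surely $\Delta_n:=\sup_{\mu\ge0}|\hat\nu_n(\mu)-\nu(\mu)|\to0$.*

*Proof.* For every $\mu$, the function
$$
f_\mu(x)=\max_t\big(m^t(x)-\mu^t\big)+\min_t\mu^t
$$
takes values in $[0,C]$. Replacing $\hat m_n^t$ by $m^t$ changes each maximum in $\hat\nu_n(\mu)$ by at most $\epsilon_n$, so
$$
|\hat\nu_n(\mu)-\nu(\mu)|\le\epsilon_n+\Big|\frac1n\sum_{i=1}^nf_\mu(X_i)-\mathbb E[f_\mu(X)]\Big| .
$$
Fix $\delta>0$ and partition $\mathcal X$ into finitely many cells $A_j$ according to the vector $(\lfloor m^t(x)/\delta\rfloor)_{t\in\mathcal T}$. Every $f_\mu$ varies by at most $\delta$ on each cell. Replacing $f_\mu$ by its infimum on each cell therefore gives
$$
\Delta_n\le\epsilon_n+2\delta+C\sum_j\Big|\frac1n\sum_{i=1}^n\mathbb 1[X_i\in A_j]-\mathbb P(X\in A_j)\Big| .
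$$
By Assumption 2 and the strong law of large numbers, $\limsup_n\Delta_n\le2\delta$ almost surely. Now take $\delta=1,\frac12,\frac13,\dots$ ∎

The second lemma is needed only when outcomes are counted by delivered treatments.

**Lemma EC.2.** *Under either way of counting, $|\hat z_n^{\rm D}-V(\hat\pi_n)|\le C\,e(\hat\pi_n)$.*

*Proof.* For assigned treatments the left side is zero. Delivered treatments are determined by the covariates and the resource arrivals, so each outcome may be replaced by its conditional mean when taking expectations. If $N_K^t$ of the first $K$ individuals join queue $t$, then $(N_K^t-R_K^t)^+$ of them remain unserved. By the strong law, the total unserved fraction tends to $e(\hat\pi_n)$ almost surely. Being bounded, it also does so in expectation. Each unserved individual's conditional mean outcome changes by at most $C$, which gives the claim. ∎

**Proof of Theorem 1.** Fix a realization of the historical data for which $\epsilon_n\to0$ and $\Delta_n\to0$. Fix $h>0$ and any $n$ large enough that $\epsilon_n\le h$. Define
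$$
\lambda^t=C\,\mathbb 1\big[q^t(\hat\pi_n)>b^t\big],\qquad \mu=\frac{\hat\mu_n+h\lambda}{1+h},
$$
and let $\sigma$ be the best response to $\mu$. By (1) and Lemma EC.2,
$$
L(\hat\pi_n,\lambda)=V(\hat\pi_n)-C\,e(\hat\pi_n)\le\hat z^{\rm D}_n. \tag{EC.1}
$$
Step 1 bounds $L(\sigma,\lambda)$ from below, and Step 2 transfers the bound to $L(\hat\pi_n,\lambda)$.

**Step 1.** Since $\hat\mu_n$ minimizes $\hat\nu_n$ and $\mu\geq 0$, we have $L(\sigma,\hat\mu_n)\le\nu(\hat\mu_n)\le\nu(\mu)+2\Delta_n$. Since $L(\sigma,\cdot)$ is affine,
$$
(1+h)\,\nu(\mu)=(1+h)\,L(\sigma,\mu)=L(\sigma,\hat\mu_n)+hL(\sigma,\lambda)\le\nu(\mu)+2\Delta_n+hL(\sigma,\lambda).
$$
Subtracting $\nu(\mu)$, dividing by $h$, and using (2), we obtain
$$
L(\sigma,\lambda)\ge z^\star-\frac{2\Delta_n}{h}. \tag{EC.2}
$$

**Step 2.** For $r\ge0$, define
$$
Q(r)=\sum_{(s,t):\,s\ne t}\ \sup_{a\in\mathbb R}\ \mathbb P\big(a\le m^s(X)-m^t(X)\le a+r\big).
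$$
A continuous distribution function is uniformly continuous, so Assumption 1 gives $Q(r)\to0$ as $r\downarrow0$.

At $x$, the policies $\sigma$ and $\hat\pi_n$ maximize, respectively, the scores
$$
(1+h)\big(m^t(x)-\mu^t\big)=m^t(x)-\hat\mu_n^t+h\big(m^t(x)-\lambda^t\big)\qquad\text{and}\qquad\hat m_n^t(x)-\hat\mu_n^t .
$$
Since $|m^t-\lambda^t|\le C$ and $\epsilon_n\le h$, these scores are within $Ch$ and $h$, respectively, of $m^t(x)-\hat\mu_n^t$. Hence, if $\sigma$ selects $s$ and $\hat\pi_n$ selects $t\ne s$, then
$$
-2Ch\ \le\ m^s(x)-m^t(x)-\big(\hat\mu_n^s-\hat\mu_n^t\big)\ \le\ 2h .
$$
By the union bound over $(s,t)$, the two policies disagree with probability at most $Q(2Ch+2h)$.

Where they disagree, the integrands in the last expression of (1), evaluated at prices $\lambda$, differ by at most $2C$. Thus $L(\hat\pi_n,\lambda)\ge L(\sigma,\lambda)-2C\,Q(2Ch+2h)$. Together with (EC.1) and (EC.2), this yields
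$$
\hat z_n^{\rm D}\ \ge\ V(\hat\pi_n)-C\,e(\hat\pi_n)\ \ge\ z^\star-\frac{2\Delta_n}{h}-2C\,Q(2Ch+2h). \tag{EC.3}
$$
Letting $n\to\infty$ and then $h\downarrow0$ proves the theorem. ∎

**Proof of Corollary 1.** Given any policy $\pi$, multiply $\pi^t$ by $b^t/q^t(\pi)$ whenever $q^t(\pi)>b^t$, and move the removed probability to treatment $0$. The resulting policy is feasible, and the total mass moved is $e(\pi)$. Hence
$$
V(\pi)-C\,e(\pi)\le z^\star.
$$
On the other hand, $C$ was an arbitrary positive upper bound on the functions $m^t$, so (EC.3) also holds with $2C$ in place of $C$. Almost surely, therefore,
$$
\liminf_{n\to\infty}\big(V(\hat\pi_n)-2C\,e(\hat\pi_n)\big)\ge z^\star .
$$
The two displays imply that $e(\hat\pi_n)\to0$, and then that $V(\hat\pi_n)\to z^\star$. Lemma EC.2 now gives $\hat z_n^{\rm D}\to z^\star$. ∎
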